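# Generic identification of an analytic load sharing objective from on/off muscle activity in three or more degrees of freedom

Claude

*Autonomous unpublished manuscript*

**Introduction**: The forces of individual muscles can seldom be measured, so they are estimated by minimizing an objective function subject to moment equilibrium [2]. The estimates are commonly checked against the times at which the muscles are electrically active, a check thought to say little about force magnitudes [3]. Inverse optimization can identify the objective, but its uniqueness results take forces as data. Siemieński [8] recovered a cost common to all muscles from the force-force curve of one pair by solving Schröder's equation, and a similar iteration has recently been applied to equilibria on graphs [11]. Terekhov and co-workers [9, 10] treated individual costs and several constraints, with all optimal forces observed. The boundaries between activity and silence have been studied in the forward direction [1, 6].

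It is shown here that these boundaries can replace force measurements altogether. The joint must have at least three degrees of freedom, at least two more muscles than degrees of freedom, and known moment arms in general position. The true objective need only be additive, with marginal costs increasing strictly and continuously from zero to infinity. The objective being tested must also be analytic and nondegenerate, as the sum of cubed muscle stresses [2] always is.

**Objective**: To prove, under these assumptions, that a model which correctly predicts the active muscles for all loads has the correct objective and forces. For power sums, and under a priori bounds on the true objective, to bound the error in the forces linearly by the error in the boundaries.

**Methods**: When muscle $j$ is recruited, it displaces the switching surface of another muscle by its own moment $r_jF_j$. If the undisplaced surface can be recovered by analytic continuation, then $F_j$ can be read off. The idea of reading parameters from bends in switching boundaries has been used for piecewise linear neural networks [7]. Here the analyticity of the unknown objective must first be proved. This is done by the integration method for functional equations [4], followed by a contraction argument of the kind used for the Schröder and Poincaré equations [5]. Once the forces are known, the last step is essentially that of [9].

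**Results and conclusions**: Consider the problem

$$\sum_{i=1}^n r_iF_i=M,\qquad 0\le F_i<b_i,\qquad K=\sum_{i=1}^nJ_i(F_i)\to \text{Minimum},\tag{1}$$

with given moment arm vectors $r_i\in\mathbb R^d$ and bounds $b_i\in(0,\infty]$. Until the closing remarks, assume:

(G) $d\ge3$, $n\ge d+2$, and any $d$ of the $r_i$ are linearly independent.

Call $K$ *admissible* if each $J_i'$ is an increasing homeomorphism of $[0,b_i)$ onto $[0,\infty)$. Call it *analytic* if, in addition, each $J_i$ is real analytic with $J_i''>0$ on $(0,b_i)$.

Let $D$ be the convex set of feasible loads. For admissible $K$ and $M\in D$ there is a unique minimizer $F(M)$, kept away from the upper bounds by the infinite marginal costs. The only observation is the *pattern*

$$P(M)=\{i:F_i(M)>0\}.$$

For $\lambda\in\mathbb R^d$ write $\lambda_i=r_i\cdot\lambda$, and likewise for the vectors $\mu,\nu,\xi,z$ below. Let $\varphi_i$ be the inverse of $J_i'$, extended by zero to negative arguments. The Karush–Kuhn–Tucker conditions read

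$$F_i=\varphi_i(\lambda_i),\qquad M=X(\lambda):=\sum_i r_i\varphi_i(\lambda_i).\tag{2}$$

The *walls* $W_k=\{\lambda_k=0\}$ divide $\mathbb R^d$ into *faces*, the relatively open convex cones on which the signs of all $\lambda_i$ are constant. Faces of dimension $d$, $d-1$ and $d-2$ are called *cells*, *facets* and *ridges*. The active set of a face $\tau$ is $A(\tau)=\{i:\lambda_i>0\text{ on }\tau\}$. The face is *regular* if $|A(\tau)|\ge d$.

Let $K$ be analytic, let $\sigma\subset W_k$ be a regular facet, and put $A=A(\sigma)$. On the cone $C_A=\{\lambda_i>0,\ i\in A\}$ the map $X_A(\lambda)=\sum_{i\in A}r_i\varphi_i(\lambda_i)$ has the positive definite derivative

$$H_A(\lambda)=\sum_{i\in A}\varphi_i'(\lambda_i)\,r_ir_i^{T},$$

so it is an analytic diffeomorphism onto an open set. The function $G_\sigma=r_k\cdot X_A^{-1}$ vanishes on the piece $X(\sigma)$ of the switching surface of muscle $k$. Its derivative along $r_j$ at $X_A(\lambda)$ is

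$$a_j^\sigma(\lambda)=r_k\cdot H_A(\lambda)^{-1}r_j.\tag{3}$$

Call $K$ *nondegenerate* if no $a_j^\sigma$, $j\ne k$, vanishes identically on $\sigma$. This means that no such piece is everywhere tangent to a moment arm vector.

Objects belonging to a second objective $\tilde K$, with the same $r_i$ and $b_i$, carry a tilde.

**Theorem 1.** *Assume (G). Let $K$ be analytic and nondegenerate, and let $\tilde K$ be any admissible objective. If $\tilde P=P$ on a dense subset of $D$, then $\tilde J_i'=cJ_i'$ for one constant $c>0$ and all $i$. In particular, $\tilde F=F$ on $D$.*

**Proposition.** *Assume (G), and let $K$ be analytic.*

*(a) If no $\varphi_i|_{(0,\infty)}$ extends analytically across $0$, then $K$ is nondegenerate. This covers $K=\sum(F_i/s_i)^p$ for all $p>2$ and $s_i>0$.*

*(b) In every case, $\sum J_i/w_i$ is nondegenerate for almost all positive weights $w_i$.*

Despite the use of analytic continuation, the identification of a power sum is stable.

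**Theorem 2.** *Assume (G) and $b_i=\infty$. Let $K=\sum(F_i/s_i)^p$, $p>1$, be nondegenerate. Let $\tilde K$ be admissible and satisfy, for some $L\ge1$, all $i,j$, and all $x>0$, $t\ge1$,*

$$t^{1/L}\le \frac{\tilde J_i'(tx)}{\tilde J_i'(x)}\le t^L,\qquad \tilde J_i'(x)\le L\tilde J_j'(x).\tag{4}$$

*Let $\delta>0$. Suppose that $\tilde P(M)=P(M)$ whenever the ball of radius $\delta|M|$ about $M$ lies in $D$ and $P$ is constant on it. Then*

$$|\tilde F(M)-F(M)|\le C\delta|M|\qquad(M\in D),$$

*where $C$ depends only on $p$, $L$, the $r_i$ and the $s_i$.*

*Preliminaries.* Two consequences of (G) will be used repeatedly. First, on any wall $W_k$ the forms $\lambda_i$, $i\neq k$, are pairwise linearly independent. Second, at most $d-1$ of the $\lambda_i$ vanish at a nonzero point, and a small perturbation can give them any prescribed signs.

For every admissible objective,

$$|F(M)-F(M')|\le C_0|M-M'|,\tag{5}$$

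with $C_0$ depending only on the $r_i$. To see this, fix in each face a point $z$ whose nonzero $z_i$ have modulus at least $1$. Let $\lambda,\lambda'$ be multipliers of $M,M'$, and take the point $z$ of the face containing $\lambda-\lambda'$. Each nonzero $F_i-F_i'$ has the sign of $z_i$, so $\sum|F_i-F_i'|\le z\cdot(M-M')$.

Let $U$ be the union of the regular faces, an open set. On $U$ the forces determine $\lambda$, so $X$ is injective there. By invariance of domain it maps $U$ homeomorphically onto the open set $\Omega=\{M\in D:|P(M)|\ge d\}$. The rest of $D$ lies in finitely many hyperplanes, so $\Omega$ is dense in $D$.

*Proof of the Proposition.* By the Cauchy–Binet formula,

$$a_j^\sigma\det H_A=\sum_{B\subset A,\ |B|=d-1}\det(r_j,r_B)\det(r_k,r_B)\prod_{i\in B}\varphi_i'(\lambda_i).$$

By (G), this is a nonzero polynomial in the $\varphi_i'(\lambda_i)$, of degree at most one in each.

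(a) Suppose that some such polynomial $Q$ vanishes identically on $\sigma$, and choose one whose set $B\subset A$ of variables is minimal. By analyticity it vanishes on $W_k\cap C_B$. This cone has a boundary point in $W_k$ at which exactly one $\lambda_i$, $i\in B$, is zero. Write the identity as $\varphi_i'(\lambda_i)Q_1+Q_0=0$. The functions $Q_0,Q_1$ are analytic near that point, and $Q_1\not\equiv0$ by minimality. Restriction to a generic line in $W_k$ through the point extends $\varphi_i'$ meromorphically across $0$. There is no pole, since $\varphi_i'$ is integrable at $0$. Thus $\varphi_i$ extends analytically, a contradiction.

(b) The weights replace $\varphi_i'(\lambda_i)$ by $w_i\varphi_i'(w_i\lambda_i)$. For fixed $\lambda\in\sigma$ this is a nonconstant analytic function of $w_i$, since $1/x$ is not integrable at $0$. The polynomial therefore becomes a nonzero analytic function of the weights, whose zero set is null. There are only finitely many pairs $\sigma,j$. ∎

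**Lemma 1.** *If two admissible objectives have the same pattern on a dense subset of $D$, then $\tilde\Omega=\Omega$, and $T=X^{-1}\circ\tilde X$ is a homeomorphism of $U$ mapping each regular face onto itself.*

*Proof.* The set $Y_i=\{M\in\operatorname{int}D:F_i(M)>0\}$ is open by (5). Let $M\in\operatorname{int}D$ have $F_i(M)=0$, and put $M'=M-tr_i$ with $t>0$ small. Any multipliers $\lambda,\lambda'$ of these loads satisfy

$$t(\lambda_i-\lambda_i')=\sum_j(F_j-F_j')(\lambda_j-\lambda_j')>0,$$

so $\lambda_i'<0$. Multipliers are subgradients of the convex minimal cost, and are therefore locally bounded in $\operatorname{int}D$. Their limits are multipliers, by (2). Hence $F_i=0$ near $M'$.

It follows that $Y_i$ is the interior of its closure in $\operatorname{int}D$, and the same holds for $\tilde Y_i$. These open sets agree on a dense set, so they have the same closure and are equal. Thus $\tilde\Omega=\Omega$. The map $T$ preserves each set $U\cap\{\lambda_i>0\}$, and hence also its relative boundary $U\cap W_i$. ∎

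**Lemma 2.** *(a) Any two muscles are both active in some cell with at least $d+1$ active muscles, and on some regular facet.*

*(b) Let $K$ be analytic. For each $i$ there is a regular face $\tau$ with $i\in A(\tau)$ such that every $\lambda\in\tau$ lies in the closure of a facet $\sigma$ with $A(\sigma)=A(\tau)$ and $a_i^\sigma(\lambda)\ne0$.*

*Proof.* (a) Take $d+2$ muscles including the given two. Their dependencies $\sum c_jr_j=0$ form a plane, in which the conditions $c_j=0$ define $d+2$ distinct lines. The nonnegative dependencies form a pointed cone, and each line can meet it only in its boundary. So at least $d\ge3$ of the lines are spanned by dependencies with coefficients of both signs. One of these omits neither given muscle. By Gordan's theorem its $d+1$ vectors lie in an open half-space, which gives the cell. The cell has at least $d$ facets, on distinct walls. A facet on the wall of neither given muscle is as required.

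(b) Suppose first that some point with $\lambda_i>0$ has at most $d$ active muscles. Then so does some cell in that half-space. A generic segment from it to a cell given by (a) crosses a facet $\sigma\subset W_k$ with exactly $d$ active muscles, including $i$. Write $r_k=\sum_{j\in A(\sigma)}c_jr_j$, where all $c_j\neq0$. Then $a_i^\sigma=c_i/\varphi_i'(\lambda_i)\ne0$, and $\tau=\sigma$ will do.

Otherwise every face with $\lambda_i>0$ is regular. Take a point $z$ in a facet on $W_i$, and consider the adjacent cell on the positive side. Let $\tau$ be an edge of this cell on which $\lambda_i>0$, and put $A=A(\tau)$. Then $z_j>0$ for $j\in A\setminus\{i\}$. For $\lambda\in\tau$,

$$z\cdot H_A\lambda=\sum_{j\in A}\varphi_j'(\lambda_j)\lambda_jz_j>0,\qquad z\cdot r_i=0.$$

Hence $H_A^{-1}r_i$ is not on the line spanned by $\lambda$. That line is the intersection of $d-1$ walls, so $r_k\cdot H_A^{-1}r_i\neq0$ for one such wall $W_k$. Perturbing $\lambda$ within $W_k$ to the negative side of the other $d-2$ walls gives $\sigma$. ∎

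**Lemma 3.** *Let $k\notin A$, $|A|\ge2$ and $\mu^*\in W_k$. For $i\in A$, let $g_i$ be continuous and of bounded variation near $\mu_i^*$. Suppose that*

$$E\big(\mu,(g_i(\mu_i))_{i\in A}\big)=0$$

*for $\mu\in W_k$ near $\mu^*$, where $E(\mu,y)$ is analytic and every $\partial E/\partial y_i$ is nonzero at the base point. Then each $g_i$ is analytic at $\mu_i^*$.*

*Proof.* Move $\mu^*$ to the origin and change the argument of each $g_i$ affinely, so that it becomes $e_i\cdot\mu$ with a unit vector $e_i\in W_k$. For $i\ne j$ the numbers $\alpha_{ij}=e_i\cdot e_j$ satisfy $|\alpha_{ij}|\le\gamma<1$. Fix $i$, and choose $v\in W_k$ with $e_i\cdot v=0$ and $\beta_j=e_j\cdot v\neq0$ for all $j\ne i$. The implicit function theorem gives

$$g_i(x)=E_i\big(xe_i+sv,\ (g_j(\alpha_{ij}x+\beta_js))_{j\ne i}\big)\tag{6}$$

for small $x,s$, with $E_i$ analytic.

For each $x$ and almost every $s$, all the $g_j$ on the right are differentiable at their arguments. So $g_i$ is differentiable at every small $x$, and for almost every $s$,

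$$g_i'(x)=p_0(x,s)+\sum_{j\ne i}p_j(x,s)\,g_j'(\alpha_{ij}x+\beta_js).$$

The coefficients are of class $C^m$ if the $g_j$ are. Average over $s$ against a smooth bump function, and substitute $t=\alpha_{ij}x+\beta_js$ in the $j$-th term. That term becomes $\int R_j(x,t)g_j'(t)\,dt$, where $R_j$ is $C^m$ and compactly supported in $t$, and $g_j'$ is integrable. Thus $g_i$ is $C^{m+1}$. The hypotheses hold at all nearby base points, so induction from $m=0$ shows that all $g_i$ are smooth near $0$.

Setting $s=0$ in (6) gives a system of Poincaré type,

$$g_i(x)=(\Phi g)_i(x):=E_i\big(xe_i,\ (g_j(\alpha_{ij}x))_{j\neq i}\big).$$

Let $\Lambda$ bound all the sums $\sum_j|\partial E_i/\partial y_j|$ on small complex polydiscs. Choose $N\ge1$ with $\Lambda\gamma^N\le\frac12$, and let $\bar g$ be the Taylor polynomial of $g$ of degree $N-1$. Then $\Phi\bar g-\bar g=O(x^N)$ for real $x$. Being holomorphic, it satisfies this for complex $x$ too. Put

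$$\|h\|=\max_i\sup_{0<|x|<\varepsilon}|h_i(x)|/|x|^N.$$

Choose $C_1$ such that, for all small $\varepsilon$, $\|\Phi\bar g-\bar g\|\le C_1/2$ on the disc and $\|g-\bar g\|\le C_1$ on the interval. For small $\varepsilon$, $\Phi$ maps the ball $\|h-\bar g\|\le C_1$ into itself with Lipschitz constant $\Lambda\gamma^N\le\frac12$. This holds both for holomorphic functions on the disc and for continuous functions on the interval. By uniqueness in the second space, the holomorphic fixed point restricts to $g$. ∎

*Proof of Theorem 1.* Let $T$ be as in Lemma 1.

*Step 1: each $\tilde\varphi_i$ is analytic on $(0,\infty)$.* On a regular facet $\sigma$, Lemma 1 gives

$$G_\sigma\Big(\sum_{i\in A(\sigma)}r_i\tilde\varphi_i(\mu_i)\Big)=0.\tag{7}$$

The derivative of the left side with respect to the $i$-th force is $a_i^\sigma(T\mu)$. By nondegeneracy, all these derivatives are nonzero on a dense open subset of $\sigma$. For $i\in A(\sigma)$, the value $\mu_i$ ranges over all of $(0,\infty)$ on $\sigma$. By Lemmas 2(a) and 3, the closed set $S_i\subset(0,\infty)$ where $\tilde\varphi_i$ is not analytic is therefore nowhere dense, for every $i$.

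Fix $i$ and $x>0$. Take $\tau$ from Lemma 2(b), a point $\mu\in\tau$ with $\mu_i=x$, and the facet $\sigma\subset W_k$ provided for $\lambda=T\mu$. The closure of $\sigma$ contains $\tau$. By continuity, the points $\nu\in\sigma$ with $\nu_i=x$ and $a_i^\sigma(T\nu)\ne0$ form a nonempty open subset of an affine hyperplane of $W_k$. Each $\nu_j$, $j\in A(\sigma)\setminus\{i\}$, is nonconstant on this hyperplane, so $\nu$ can be chosen with $\nu_j\notin S_j$ for all these $j$. Solving (7) for $\tilde\varphi_i$ along a line in $W_k$ through $\nu$, transversal to the hyperplane, shows that $x\notin S_i$.

Consequently $T=X_A^{-1}\circ\tilde X_A$ is analytic on each regular facet with active set $A$. Say that an active muscle $i$ is *matched* on such a facet if

$$\tilde\varphi_i(\mu_i)=\varphi_i((T\mu)_i)$$

there, that is, if both objectives give it the same force.

*Step 2: crossing a ridge.* Let $\rho\subset W_k\cap W_j$ be a regular ridge with active set $A$. Let $\sigma_-,\sigma_+\subset W_k$ be the adjacent facets, with active sets $A$ and $A\cup\{j\}$. The claim is that $j$ is matched on $\sigma_+$, and that each $i\in A$ is matched on both facets or on neither.

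The function $a=a_j^{\sigma_-}$ is analytic and not identically zero on $W_k\cap C_A$. Hence there is $\lambda^*\in\rho$ near which $a$ is a nonnegative integer power of $\lambda_j$ times a nonvanishing function. Put $\mu^*=T^{-1}\lambda^*$. The map $T_0=X_A^{-1}\circ\tilde X_A$ is analytic and injective near $\mu^*$, and equals $T$ on $\sigma_-\cup\rho$. By analytic continuation it maps a neighbourhood of $\mu^*$ in $W_k$ into $W_k$.

For $\mu\in\sigma_+$ close to $\mu^*$, put $\lambda=T\mu$ and $\lambda'=T_0\mu$. Then $\lambda_j>0$. Also $\lambda_j'>0$, because the points of $\sigma_-\cup\rho$ near $\lambda^*$ are already images under $T_0$ of points of $\sigma_-\cup\rho$. The equality $X(\lambda)=\tilde X(\mu)$ becomes

$$X_A(\lambda)-X_A(\lambda')=\Delta r_j,\qquad \Delta=\tilde\varphi_j(\mu_j)-\varphi_j(\lambda_j).$$

Suppose that $\Delta\ne0$. Let $\pi$ be the orthogonal projection onto $W_k$. Since $H_A$ is positive definite, $\pi X_A|_{W_k}$ is a diffeomorphism near $\lambda^*$. Pulling back a segment gives a curve $\lambda(t)$ in $W_k$, close to $\lambda^*$, from $\lambda'$ to $\lambda$, with

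$$X_A(\lambda(t))=X_A(\lambda')+t\Delta r_j+\beta(t)r_k,\qquad\beta(0)=\beta(1)=0.$$

Thus $H_A\dot\lambda=\Delta r_j+\dot\beta r_k$. The scalar product with $\dot\lambda$ gives $\Delta\dot\lambda_j\ge0$, so $\lambda_j(t)$ is monotone and stays positive. At a zero of $\dot\beta$, however, $0=\dot\lambda_k=\Delta\,a(\lambda(t))$. This contradicts the choice of $\lambda^*$.

Therefore $\Delta=0$, and $T=T_0$ near $\mu^*$ in $W_k$. Both parts of the claim follow from the identity theorem.

*Step 3: every active muscle is matched on every regular facet.* If exactly $d$ muscles are active, their forces are determined by the load, and all are matched. In general, let $i\in A(\sigma)$ with $\sigma\subset W_k$. Follow a segment in $W_k$ from $\sigma$ to a point with $\lambda_i<0$, crossing the other walls one at a time. Stop at the first facet which either has exactly $d$ active muscles or is the last before $W_i$.

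The number of active muscles changes by one at each crossing, so all ridges crossed are regular. If the final facet has $d$ active muscles, $i$ is matched there. If it has more, the next ridge, on $W_i$, is regular, and $i$ is matched by Step 2. In either case Step 2 carries the matching back to $\sigma$.

*Step 4: the costs.* Put $f_i=J_i'\circ\tilde\varphi_i$. By Lemma 2(a), any two muscles $i,j$ belong to a set $B$ of $d$ muscles active on a regular facet $\sigma\subset W_k$. Write $r_k=\sum_{l\in B}c_lr_l$, with all $c_l\ne0$. The $\mu_l$, $l\in B$, are coordinates in which $W_k$ has the equation $\sum c_l\mu_l=0$. By Step 3, $(T\mu)_l=f_l(\mu_l)$, so

$$\sum_{l\in B}c_lf_l(\mu_l)=0\qquad(\mu\in\sigma).\tag{8}$$

Differentiation within $W_k$ gives $f_i'(\mu_i)=f_j'(\mu_j)$. Since $d\ge3$, these two arguments vary independently. By analyticity all the $f_i'$ equal one constant $\kappa$. As $f_i(0+)=0$, it follows that $f_i(x)=\kappa x$. Thus $J_i'=\kappa\tilde J_i'$, with $\kappa>0$. ∎

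*Proof of Theorem 2.* Here $\varphi_i(x)$ is a multiple of $x^q$ for $x>0$, where $q=1/(p-1)$. Put

$$u_i(y)=\log\frac{\tilde J_i'(e^y)}{J_i'(e^y)},\qquad \omega=\sup_{i,j,\ |y-y'|\le1}|u_i(y)-u_j(y')|.$$

By (4), the $u_i$ are uniformly Lipschitz and $\omega$ is uniformly bounded. The hypotheses and $\omega$ are unchanged if $\tilde K$ is multiplied by a positive constant or all its arguments are rescaled by a common factor. These operations add a common constant to the $u_i$ and translate $y$. With the normalization $u_1(0)=0$,

$$|u_i(y)|\le\omega(1+|y|).\tag{9}$$

Also, for $x>0$,

$$\tilde\varphi_i(x)=\varphi_i(x)\exp\big(-q\,u_i(\log\tilde\varphi_i(x))\big).\tag{10}$$

It suffices to prove that $\omega\le C\delta$. Indeed, rescale so that $|M|=1$, normalize, and let $\mu$ be a multiplier of $M$ for $\tilde K$. By (5), $|\tilde F(M)|\le C_0$. If $q\omega\le\frac12$, then (9) and (10) give, for each active muscle,

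$$|\varphi_i(\mu_i)-\tilde F_i|\le q\omega\,\tilde F_i\,(1+|\log\tilde F_i|)\,e^{(1+|\log\tilde F_i|)/2}\le C\omega.$$

Hence $|X(\mu)-M|\le C\omega$. Since $\varphi_i(\mu_i)=F_i(X(\mu))$, (5) yields $|\tilde F(M)-F(M)|\le C\omega$. If $q\omega>\frac12$, this bound follows from (5) alone.

Suppose, then, that objectives $\tilde K^m$ satisfy the hypotheses with $\omega_m>m\delta_m$. In particular $\delta_m\to0$. Normalize them so that $u_1^m(0)=0$ and

$$\max_{i,j,\ y,y'\in[-1,1]}|u_i^m(y)-u_j^m(y')|\ge\omega_m/2.\tag{11}$$

*The objectives converge to $K$.* Along a subsequence the $u_i^m$ converge locally uniformly. By (4), their limits define an admissible objective $\tilde K^\infty$. The minimizers are bounded and unique, so they converge as well.

Consider the loads that are images of points of regular cells under both $X$ and $\tilde X^\infty$. They are dense in $D$. At such a load the multipliers converge, because $d$ positive forces determine them. Thus $\tilde P^\infty(M)=\tilde P^m(M)=P(M)$ for large $m$. By Theorem 1 all the $u_i^m$ tend to zero locally uniformly, and $\omega_m\to0$ by (11).

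*The linearized equation.* Put $\eta_i^m=(\tilde\varphi_i^m-\varphi_i)/\omega_m$. By (9) and (10), these functions are bounded on compact subsets of $(0,\infty)$, uniformly in $m$.

Let $\mu$ range over a compact subset of a regular facet $\sigma$. The load $M=\tilde X^m(\mu)$ tends to $X(\mu)$, and $\tilde P^m$ is not constant near $M$. So $P$ is not constant on the ball of radius $2\delta_m|M|$ about $M$. For large $m$ this ball must meet $X(\sigma)$, whence $G_\sigma(M)=O(\delta_m)$. Taylor expansion at $X(\mu)$ gives

$$\sum_{i\in A(\sigma)}a_i^\sigma(\mu)\,\eta_i^m(\mu_i)=O(\delta_m/\omega_m+\omega_m)\to0.\tag{12}$$

For any $i$ and $x_0>0$, Lemma 2(b) provides a regular facet $\sigma$ and $\mu\in\sigma$ with $\mu_i=x_0$ and $a_i^\sigma(\mu)\ne0$. Solve (12) for $\eta_i^m$ near this point, and average along a direction $v$ as in Lemma 3. Uniformly near $x_0$,

$$\eta_i^m(x)=\sum_{j\ne i}\int R_j(x,t)\,\eta_j^m(t)\,dt+o(1),$$

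with fixed smooth kernels, compactly supported in $t>0$. A subsequence converging weakly-$*$ on compact intervals therefore converges locally uniformly, to smooth functions $\eta_i$. They satisfy $|\eta_i|\le q\varphi_i(1+|\log\varphi_i|)$ and, on every regular facet,

$$\sum_{i\in A(\sigma)}a_i^\sigma(\mu)\,\eta_i(\mu_i)=0.\tag{13}$$

Step 1 above, with (13) in place of (7) and $T$ the identity, shows that the $\eta_i$ are analytic.

*Its solutions.* For a regular facet $\sigma\subset W_k$ with active set $A$, define

$$\xi^\sigma(\mu)=H_A(\mu)^{-1}\sum_{i\in A}r_i\eta_i(\mu_i).$$

By (13) and analyticity, $\xi^\sigma$ maps $W_k\cap C_A$ into $W_k$. Now call $i\in A$ matched if $\eta_i(\mu_i)=\varphi_i'(\mu_i)\xi_i^\sigma$ on $\sigma$. If $|A|=d$, all active muscles are matched, by linear independence. For facets $\sigma_\pm$ as in Step 2, on $\sigma_+$,

$$H_A(\xi^{\sigma_+}-\xi^{\sigma_-})=r_j\big(\eta_j(\mu_j)-\varphi_j'(\mu_j)\xi_j^{\sigma_+}\big).$$

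Applying $r_k\cdot H_A^{-1}$ shows that the bracket times $a_j^{\sigma_-}$ is zero. By nondegeneracy and analyticity the bracket vanishes, and then $\xi^{\sigma_+}=\xi^{\sigma_-}$ on $\sigma_+$. The conclusions of Step 2 thus hold again, and Step 3 applies unchanged.

Consequently (8) holds for $f_i=\eta_i/\varphi_i'$. Moreover $|f_i(x)|\le x(1+|\log\varphi_i(x)|)$, so $f_i(0+)=0$. Step 4 gives $f_i(x)=\kappa x$ with a common real $\kappa$, that is, $\eta_i=\kappa q\varphi_i$. By (10), all the functions $u_i^m/\omega_m$ converge uniformly on $[-1,1]$ to the same constant $-\kappa$. This contradicts (11). ∎

*Whole limbs.* General position is needed at only one joint. Suppose that a joint satisfying (G) belongs to a limb with further degrees of freedom, and that these are positively spanned by the moment arms of the muscles not crossing the joint. Let two admissible objectives for the limb have the same pattern at all loads.

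A multiplier $(z,0)$ of the first objective, supported on the joint, silences all muscles not crossing it. By positive spanning, any multiplier of the second objective at the same load has the form $(z',0)$. The two single-joint problems therefore have the same pattern. If the first is analytic and nondegenerate, Theorem 1 identifies the costs of all muscles crossing the joint, biarticular ones included.

*Special cases.* Identification can fail without any one of the three parts of (G).

1. Let $d=2$, let the $r_i$ be the vertices of a regular pentagon centred at the origin, and let every cost be $J(x)=x^3$. Two muscles are active on each of the ten switching curves. Their force-force function $h$ determines the curve and satisfies the Schröder equation of [8],
$$J'(h(x))=\gamma J'(x),\qquad\gamma=\sin36^\circ/\sin72^\circ.$$
For small $\varepsilon\neq0$, put $\tilde J'=f\circ J'$ with $f(x)=x\exp(\varepsilon\sin(2\pi\log x/\log\gamma))$. This leaves $h$, and hence the pattern, unchanged. For a load along $r_i$, however, the marginal cost of each neighbour of muscle $i$ is $\cos72^\circ=\gamma/2$ times its own. Equal forces would require $f(x/2)\equiv f(x)/2$, which is false.

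2. Let $n=d+1$, with a dependency among the $r_i$ whose coefficients are all positive. The minimizer is then the smallest nonnegative solution of the constraints, whatever the objective.

3. Take more than $d(d+1)/2$ pairs of exact antagonists $\pm r_i$, both members of a pair having cost $F^2/(2w_i)$. Then $X(\lambda)=\sum w_ir_ir_i^T\lambda$. Nonproportional weights can give the same matrix, and so the same pattern with different forces.

In practical terms, at a joint satisfying (G), the cubic criterion of [2] cannot predict the on/off behaviour of an admissible objective correctly while predicting its forces wrongly. The test must cover the range of loads at a fixed posture, and no claim is made for the loads met along a single movement. The theorems do not cover tested objectives that are degenerate or not analytic, and the proof gives no explicit value for the constant in Theorem 2.

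**References**

[1] R. Ait-Haddou, A. Jinha, W. Herzog, P. Binding, Analysis of the force-sharing problem using an optimization model, *Math. Biosci.* 191 (2004) 111–122.

[2] R. D. Crowninshield, R. A. Brand, A physiologically based criterion of muscle force prediction in locomotion, *J. Biomech.* 14 (1981) 793–801.

[3] A. Erdemir, S. McLean, W. Herzog, A. J. van den Bogert, Model-based estimation of muscle forces exerted during movements, *Clin. Biomech.* 22 (2007) 131–154.

[4] A. Járai, *Regularity Properties of Functional Equations in Several Variables*, Springer, 2005.

[5] M. Kuczma, B. Choczewski, R. Ger, *Iterative Functional Equations*, Cambridge University Press, 1990.

[6] Z. Ladin, K. R. Murthy, C. J. De Luca, Mechanical recruitment of low-back muscles: theoretical predictions and experimental validation, *Spine* 14 (1989) 927–938.

[7] D. Rolnick, K. P. Körding, Reverse-engineering deep ReLU networks, ICML 2020, arXiv:1910.00744.

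[8] A. Siemieński, Direct solution of the inverse optimization problem of load sharing between muscles, arXiv preprint, November 2006.

[9] A. V. Terekhov, Y. B. Pesin, X. Niu, M. L. Latash, V. M. Zatsiorsky, An analytical approach to the problem of inverse optimization with additive objective functions: an application to human prehension, *J. Math. Biol.* 61 (2010) 423–453.

[10] A. V. Terekhov, V. M. Zatsiorsky, Analytical and numerical analysis of inverse optimization problems: conditions of uniqueness and computational methods, *Biol. Cybern.* 104 (2011) 75–93.

[11] J. Washburn, M. Simons, Uniqueness and reconstruction of reciprocal constitutive generators from equilibrium response maps, arXiv:2610.30146 (2026).
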